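# On Timonov's Criterion for Global Optimization of Lipschitz Functions Drawn from an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timonov's criterion selects the evaluation point that maximizes the expected reduction in volume of the region of indeterminacy. Hansen, Jaumard and Lu showed that it can fail to converge when the expectation is based on uniform distributions. We assume instead that the function is drawn from the prior used to compute the expectation, which may be any prior on the 1-Lipschitz functions on $[0,1]^d$. The criterion then converges almost surely, with mean error $O(n^{-1/(d+1)})$. On functions with $\int(\max f-f+\varepsilon)^{-d}\le N$, it reaches error $\varepsilon$ within $O(N^{1+1/d}+N\log(1/\varepsilon))$ evaluations, outside an event of any fixed positive probability. For the maximum norm, and hence on an interval, both exponents are sharp and no fixed depth of look-ahead improves them. Expected improvement admits no bound polynomial in $N$ and $\log(1/\varepsilon)$. Weighting the region by any positive power of the height of the upper bound above the best known value lowers the cost to $O(N\log(1/\varepsilon))$.

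**Key words.** Global optimization, Lipschitz function, region of indeterminacy, Bayesian algorithm, isoperimetric inequality.

## 1. Introduction

We seek the global maximum

$$f^*=\max_{x\in X}f(x),\qquad X=[0,1]^d, \tag{1}$$

of a function that can be evaluated exactly and that satisfies, for a given norm,

$$|f(x)-f(y)|\le\|x-y\|\qquad(x,y\in X). \tag{2}$$

Evaluations on a finite set $S$ give an upper bounding function, a best known value and a *region of indeterminacy*:

$$F(x)=\min_{y\in S}\{f(y)+\|x-y\|\},\qquad M=\max_{y\in S}f(y),\qquad R=\{x\in X:F(x)\ge M\}.$$

Every global maximizer lies in $R$.

Piyavskii [12] and Shubert [14] evaluate $f$ next where $F$ is highest. Timonov [16], working with $d=1$, proposed to maximize the expected reduction in the length of $R$, taking the unknown value to be uniform on the interval allowed by (2). Hansen, Jaumard and Lu [7] observed that an improvement of $M$ shrinks all parts of $R$ at once. With this effect included, they found a function on which the algorithm subdivides a flat stretch forever and misses the global maximum.

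Their example leaves open whether the fault lies with the criterion or with the distribution, which keeps predicting reductions that never occur. We therefore give the criterion a correct distribution and assume nothing else. Let $f$ be drawn from an arbitrary Borel probability measure, the *prior*, on the functions satisfying (2). The algorithm is as follows.

TIMONOV'S ALGORITHM WITH A PRIOR

*Initialization*

$S\leftarrow\{0\}$; evaluate $f(0)$;

*Reduction of the region*

For $t=0,1,2,\dots$ do

> optionally, evaluate $f$ at finitely many other points and add them to $S$;
>
> let $S_t,F_t,M_t,R_t$ describe the current state, called state $t$;
>
> $x_t\leftarrow\arg\max_{x\in R_t}\mathbb E_t\,\Delta_t(x)$;
>
> evaluate $f(x_t)$; $S\leftarrow S\cup\{x_t\}$

EndFor.

Here $\Delta_t(x)$ is the volume that an evaluation at $x$ would remove from $R_t$, and $\mathbb E_t$ is expectation given the data of state $t$. The maximum is attained, since $\Delta_t$ is bounded and continuous in $x$. All choices, including those between ties, are measurable functions of the data. The optional step is never needed. It lets our upper bounds cover other initial designs and look-ahead.

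We measure the difficulty of a function by

$$I(f,\varepsilon)=\int_X\frac{dx}{(g(x)+\varepsilon)^d},\qquad g=f^*-f. \tag{3}$$

Suppose that (2) overestimates the Lipschitz constant by a fixed factor. Then $I(f,\varepsilon)$ is of the order of the *best possible* number of evaluations, that is, the least number with which someone who knows $f$ can obtain $\max F-M\le\varepsilon$. See Hansen, Jaumard and Lu [8] for $d=1$, Bachoc, Cesari and Gerchinovitz [2] for general $d$, and Zhao [17] for recent developments. We show that under every prior Timonov's criterion costs at most the power $1+1/d$ of this integral, apart from an additive term of order $I\log(1/\varepsilon)$. The exponent comes from the isoperimetric inequality.

The closest earlier results concern Gaussian models, for which Picheny [11] introduced a related volume criterion. Bect, Bachoc and Ginsbourger [4] prove consistency of several uncertainty reduction rules under a correct Gaussian prior, and leave their rates open. Rates for other one-step rules based on Gaussian models appear in [5, 15]. We know of no earlier rate for Timonov's criterion under a general prior. The greedy guarantees of Golovin and Krause [6] require that expected gains never increase as data accumulate. That condition fails here, since one value may reveal where the next gain is.

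Three ideas are borrowed. Expected reductions have a bounded sum, as in [4]. One-step estimates for a randomized choice can give bounds for all priors, as in Russo and Van Roy [13]. Our randomized choice is a uniform point of $R$, as in pure localization search [3] and LIPO [9].

Section 2 estimates the reduction due to one evaluation. Section 3 proves the upper bound and compares it with the best possible number of evaluations. Section 4 shows that the exponent is attained for the maximum norm, even with look-ahead. Section 5 treats expected improvement and a weighted form of Timonov's criterion.

## 2. Evaluation Points

Write $|A|$ for volume, $D$ for the diameter of $X$, and $B(x,r)$ for the open ball intersected with $X$. Put $v=|R|$ and let $e=f^*-M$ be the error. Then $X\setminus R=\bigcup_{y\in S}B(y,M-f(y))$ and $R\supseteq\{f\ge M\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and the norm, and may change from line to line.

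We use three geometric facts. First, for $x\in X$ we have $|B(x,r)|\le Cr^d$, and $|B(x,r)|\ge cr^d$ if $r\le\max\{1,D\}$.

Second, convexity gives $|B(x,\lambda r)|\le\lambda^d|B(x,r)|$ for $\lambda\ge1$. Selecting disjoint balls in order of decreasing radius therefore shows that, for every finite family,

$$\Big|\bigcup_iB(y_i,12r_i)\Big|\le36^d\,\Big|\bigcup_iB(y_i,r_i)\Big|. \tag{4}$$

Third, a set $A\subset X$ with $0<|A|<1$ has perimeter at least $c\min\{|A|,1-|A|\}^{1-1/d}$ inside the open cube. This is the relative isoperimetric inequality. Together with the coarea formula (see [1, Chapter 3] for both), it gives

$$|\{a\le F<b\}|\ge c\,(b-a)\min\{|\{F<a\}|,\ |\{F\ge b\}|\}^{1-1/d} \tag{5}$$

whenever $a<b$ and the two volumes on the right are positive.

Let $\Delta_t=\Delta_t(x_t)$ be the reduction actually obtained. Let $\bar\Delta_t$ be the average of $\Delta_t(x)$ over $x\in R_t$, with $\bar\Delta_t=0$ if $v_t=0$. Both depend on $f$. The choice of $x_t$ gives $\mathbb E_t\bar\Delta_t\le\mathbb E_t\Delta_t$. Hence, for any events $A_t$ determined by the data of state $t$,

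$$\mathbb E\sum_t\mathbf 1_{A_t}\bar\Delta_t\le\mathbb E\sum_t\mathbf 1_{A_t}\Delta_t\le1. \tag{6}$$

The next two lemmas are deterministic. They concern a fixed function and a fixed state, so we omit $t$. The first measures the effect of finding a low value.

LEMMA 1. *Let $\varepsilon>0$ and $s\ge\max\{e,\varepsilon\}$. Let $\mu$ be a probability measure on $R$ with $\mu\{g\ge2s\}\ge1/2$. An evaluation at a point drawn from $\mu$ removes from $R$ a set of expected $\mu$-measure at least $c/I(f,\varepsilon)$.*

*Proof.* For $g(z)\ge2s$, the ball $B(z,g(z)/11)$ contributes at least $c$ to (3). A maximal disjoint family of such balls therefore has $m\le CI(f,\varepsilon)$ members.

For each $x$ with $g(x)\ge2s$, some centre $z$ of this family satisfies $\|x-z\|<(g(x)+g(z))/11$. By (2), $\|x-z\|<g(z)/5$. Assigning each $x$ to such a centre partitions $\{g\ge2s\}$ into cells $Q_1,\dots,Q_m$. For $x,y$ in the cell of $z$,

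$$\|x-y\|<\tfrac25g(z)<\tfrac12g(x)\le g(x)-e=M-f(x).$$

Thus an evaluation anywhere in a cell removes the whole cell. The expected measure removed is at least $\sum_i\mu(Q_i)^2\ge1/(4m)$. □

The second lemma measures the effect pointed out in [7], that of raising $M$.

LEMMA 2. *Let $0<s\le e$ and $W=|\{F<M+s/4\}|$. Then*

$$\bar\Delta\ge c\,\frac{s^{d+1}}{v}\min\{v,W\}^{1-1/d}. \tag{7}$$

*Proof.* If $x^*$ is a maximizer, then $B(x^*,s/2)\subset\{f\ge M+s/2\}\subset R$. So $v\ge cs^d$, and a uniform point of $R$ falls in this ball with probability at least $cs^d/v$. When it does, the shell $\{M\le F<M+s/2\}$ is removed.

If the shell has volume at least $v/2$, this volume is at least $csv^{1-1/d}$. Otherwise $|\{F\ge M+s/2\}|>v/2$. Also $W>0$, since $F=M$ at the best known point. Then (5), with $a=M+s/4$ and $b=M+s/2$, bounds the volume of the shell below by $cs\min\{v,W\}^{1-1/d}$. □

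## 3. Convergence

Call a state *$\varepsilon$-resolved* if

$$e\le\varepsilon\qquad\text{and}\qquad v\le2\,|\{g<2\varepsilon\}|. \tag{8}$$

The best known value is then nearly optimal, and the region is at most twice as large as the set of nearly optimal points. Further evaluations preserve (8).

THEOREM 1. *For every prior, $0<\varepsilon\le1/2$, $N\ge1$ and $n\ge1$,*

$$\mathbb P\big(I(f,\varepsilon)\le N,\ \text{state }n\text{ is not }\varepsilon\text{-resolved}\big)\le C\,\frac{N^{1+1/d}+N\log(1/\varepsilon)}{n}. \tag{9}$$

Since $g(x)\le\|x-x^*\|$, we always have $I(f,\varepsilon)\ge c\log(1/\varepsilon)$. For $d=1$ the right side of (9) can therefore be replaced by $CN^2/n$.

Call iteration $t$ *early* if $v_t>1/2$, and *late* if $0<v_t\le1/2$. Each kind needs a lemma. In early iterations (7) is weak, because little may have been removed so far. We must also rule out that the algorithm spends its time on large but improbable reductions.

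LEMMA 3. *For $0<s\le1$, the expected number of early iterations with $e_t\ge s$ is at most $Cs^{-d-1}$.*

*Proof.* The volume

$$W_t=|\{F_t<M_t+s/4\}|=\Big|\bigcup_{y\in S_t}B(y,r_y+s/4)\Big|,\qquad r_y=M_t-f(y),$$

is positive and nondecreasing in $t$. Call iteration $t$ *remote* if $F_t(x_t)\ge M_t+s$. In that case $B(x_t,s/4)$ is disjoint from $\{F<M+s/4\}$ before the evaluation and contained in it afterwards. So there are at most $Cs^{-d}$ remote iterations.

If $t$ is not remote, some $y\in S_t$ satisfies $\|x_t-y\|<r_y+s$, and the new best value $M'$ is less than $M_t+s$. Hence $M'-f(x_t)<2(r_y+s)$, and the ball removed around $x_t$ lies in $B(y,3(r_y+s))$. The ball around each $z\in S_t$ now has radius less than $r_z+s$. By (4), the complement of the region just after this evaluation has volume at most $36^dW_t$.

Fix $W\in\{1,\frac12,\frac14,\dots\}$, and let $A_t$ be the event that $t$ is not remote and $W/2<W_t\le W$. Different evaluations remove disjoint sets, so the previous paragraph gives $\sum_t\mathbf 1_{A_t}\Delta_t\le36^dW$. If $A_t$ occurs, $t$ is early and $e_t\ge s$, then Lemma 2 gives $\bar\Delta_t\ge cs^{d+1}W^{1-1/d}$. By (6), the expected number of these iterations is at most $CW^{1/d}s^{-d-1}$. Summing over $W$ completes the proof. □

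In late iterations, different functions may be difficult at different values of $v$. The next lemma shows that only the total difficulty of each function matters. For late $t$, define $j(t)\ge1$ by $2^{-j(t)-1}<v_t\le2^{-j(t)}$.

LEMMA 4. *Let $K>0$ and let $b_1,b_2,\dots$ be nonnegative random variables. Let $U$ be an event on which $\sum_jb_j\le K$, at least $n/2$ iterations $t<n$ are late, and each of these satisfies $v_t\le b_{j(t)}\bar\Delta_t$. Then $\mathbb P(U)\le256K/n$.*

*Proof.* Assume $\alpha=\mathbb P(U)>0$, and put $q_t=\mathbb P_t(U)$. For a late iteration $t<n$ with $q_t\ge\alpha/2$, let $j=j(t)$ and let $a$ be the least integer power of 2 such that $\mathbb P_t(U,\ b_j\le a)\ge q_t/2$. It exists because $0<b_j<\infty$ on $U$. Say that $t$ has *type* $(j,a)$. Then

$$\mathbb E_t\Delta_t\ge\mathbb E_t\bar\Delta_t\ge\frac{2^{-j}q_t}{4a},\qquad \mathbb P_t(U,\ b_j>a/2)\ge\frac{q_t}2\ge\frac\alpha4. \tag{10}$$

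Let $n_{j,a}$ be the number of iterations of type $(j,a)$. Together they remove a volume of at most $2^{-j}$. The first part of (10) therefore gives

$$\mathbb E[\mathbf 1_Un_{j,a}]=\mathbb E\sum_{t\text{ of type }(j,a)}q_t\le4a\,\mathbb P(n_{j,a}>0).$$

The second part, applied at the first iteration of this type, gives

$$\mathbb P(n_{j,a}>0)\le\frac4\alpha\,\mathbb P(U,\ b_j>a/2).$$

The powers of 2 below $2b_j$ have sum at most $4b_j$. Consequently

$$\mathbb E\Big[\mathbf 1_U\sum_{j,a}n_{j,a}\Big]\le\frac{64}\alpha\,\mathbb E\Big[\mathbf 1_U\sum_jb_j\Big]\le64K. \tag{11}$$

By stopping at the first $t$ with $q_t<\alpha/2$, we see that $U$ and such a $t$ occur together with probability at most $\alpha/2$. On the rest of $U$, at least $n/2$ iterations have a type. So the left side of (11) is at least $\alpha n/4$. □

*Proof of Theorem 1.* We prove slightly more. Let $\varepsilon>0$ be any measurable function of $f$, and fix $0<\delta\le1/2$. Let $U_0$ be the event that $I(f,\varepsilon)\le N$, state $n$ is not $\varepsilon$-resolved, and $v_n\ge\delta$. We claim that

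$$\mathbb P(U_0)\le C\,\frac{N^{1+1/d}+N\log(1/\delta)}n. \tag{12}$$

This implies (9), because an unresolved state has $v\ge|B(x^*,\varepsilon)|\ge c\varepsilon^d$ when $\varepsilon\le1/2$.

On $U_0$, every state $t<n$ is unresolved. With $s_t=\max\{e_t,\varepsilon\}$, there are two cases.

(a) $v_t>2|\{g<2s_t\}|$. Lemma 1, applied to the uniform measure on $R_t$, gives $v_t\le CN\bar\Delta_t$.

(b) $v_t\le2|\{g<2s_t\}|$. As the state is unresolved, $s_t=e_t>\varepsilon$.

Consider first the early iterations $t<n$ on $U_0$. By (6), the expected number of them in case (a) is at most $CN$. In case (b) we have $|\{g<2e_t\}|\ge1/4$, so $N\ge\frac14(3e_t)^{-d}$. Lemma 3 with $s=\frac13(4N)^{-1/d}$ bounds the expected number in this case by $CN^{1+1/d}$. By Markov's inequality, $U_0$ occurs with at least $n/2$ early iterations $t<n$ with probability at most $CN^{1+1/d}/n$.

Let $U$ be the rest of $U_0$. For a late iteration in case (b), apply Lemma 2 with $s=e_t$. Here $W\ge1-v_t\ge v_t$, so

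$$v_t\le C\,(v_te_t^{-d})^{1+1/d}\,\bar\Delta_t.$$

If $h$ is the power of 2 with $h/2<2e_t\le h$, then $h\ge\varepsilon$ and $2^{-j(t)}\le4|\{g<h\}|$. In both cases, therefore, $v_t\le b_{j(t)}\bar\Delta_t$, where

$$b_j=CN\,\mathbf 1\{2^{-j}\ge\delta\}+C\sum_{h}(2^{-j}h^{-d})^{1+1/d}\,\mathbf 1\{2^{-j}\le4|\{g<h\}|\}$$

and $h$ runs over the powers of 2 that are at least $\varepsilon$. Summing a geometric series in $j$ gives

$$\sum_jb_j\le CN\log(1/\delta)+C\sum_h\big(h^{-d}|\{g<h\}|\big)^{1+1/d}.$$

Moreover,

$$\sum_hh^{-d}|\{g<h\}|\le2\int_X\max\{g,\varepsilon\}^{-d}\le CI(f,\varepsilon).$$

Hence $\sum_jb_j\le C(N\log(1/\delta)+N^{1+1/d})$ on $U$, and Lemma 4 yields (12). □

COROLLARY 1. *For every prior, $\mathbb E\,e_n\le Cn^{-1/(d+1)}$. Almost surely $M_n\to f^*$, and also $v_n\to0$ if the set of maximizers has volume zero.*

*Proof.* Since $I(f,\varepsilon)\le\varepsilon^{-d}$, state $n$ is unresolved with probability at most $C\varepsilon^{-d-1}/n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the almost sure statements. Integrating $\mathbb P(e_n>\varepsilon)\le\min\{1,C\varepsilon^{-d-1}/n\}$ over $0<\varepsilon\le D$ gives the bound on the mean. □

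We now compare the criterion with designs chosen in full knowledge of $f$. Let $n_B(f,\varepsilon)$ be the least number of evaluations that gives $\max F-M\le\varepsilon$. Let $m_B(f,\delta)$ be the least number that gives $v\le\delta$, which is the corresponding quantity for Timonov's own objective.

COROLLARY 2. *Suppose the prior is concentrated on $\lambda$-Lipschitz functions, with $\lambda<1$. There is a constant $C_\lambda$, depending only on $\lambda$, $d$ and the norm, such that for $0<\varepsilon,\delta\le1/4$ and $m,n\ge1$,*

$$\mathbb P\big(n_B(f,\varepsilon)\le m,\ e_n>\varepsilon\big)\le C_\lambda\,\frac{m^{1+1/d}+m\log(1/\varepsilon)}n,$$

$$\mathbb P\big(m_B(f,\delta)\le m,\ v_n>4\delta\big)\le C_\lambda\,\frac{m^{1+1/d}+m\log(1/\delta)}n.$$

*Proof.* The first part uses the covering bound known from [2, 8]. If $y_1,\dots,y_m$ give $\max F-M\le\varepsilon$, the closed balls with centres $y_i$ and radii $g(y_i)+\varepsilon$ cover $X$. On the $i$th ball, $g+\varepsilon\ge(1-\lambda)(g(y_i)+\varepsilon)$. So $I(f,\varepsilon)\le C_\lambda m$, and Theorem 1 applies.

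If $y_1,\dots,y_m$ give $v\le\delta$, then $G=\bigcup_iB(y_i,g(y_i))$ has volume at least $1-\delta$, and likewise $\int_Gg^{-d}\le C_\lambda m$. Define $\varepsilon=\varepsilon(f)$ by $2\varepsilon=\sup\{r:|\{g<r\}|\le2\delta\}$, so that

$$|\{g<2\varepsilon\}|\le2\delta\le|\{g\le2\varepsilon\}|.$$

Then $|G\cap\{g\le2\varepsilon\}|\ge\delta$. It follows that $\varepsilon>0$ and $\delta\varepsilon^{-d}\le C_\lambda m$. Hence

$$I(f,\varepsilon)\le\int_Gg^{-d}+\delta\varepsilon^{-d}\le C_\lambda m.$$

A state with $v>4\delta$ is not $\varepsilon$-resolved. Put $\varepsilon=1$ for the functions with $m_B(f,\delta)>m$, and apply (12). □

These results do not conflict with the example of [7], because Timonov's uniform distributions are not consistent with one another. For instance, let $d=1$ and $f(0)=f(1)=0$. Draw $f(1/2)$ and then $f(1/4)$ uniformly among the values allowed at each stage. The resulting density of $f(1/4)$ at $y$ is $\int_{y-1/4}^{y+1/4}(1/2-|z|)^{-1}dz$, which is not constant.

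## 4. Comparison with a Passive Strategy

A passive strategy can place $O(\varepsilon^{-d})$ evaluation points so that one lies within $\varepsilon/2$ of every point of $X$. Then $\max F-M\le\varepsilon/2$ and $R\subset\{g<2\varepsilon\}$, whatever $f$ is. Theorem 1 allows Timonov's criterion $\varepsilon^{-d-1}$ evaluations. We show that this loss does occur, and that looking ahead is a poor remedy.

With *look-ahead $k$*, the algorithm chooses an adaptive plan of $k$ evaluations, each in the current region, that maximizes the expected total reduction. It carries out the plan, or a nonempty initial part of it, and plans again. The case $k=1$ is Timonov's criterion.

When optimal plans exist and are carried out in full, the last evaluation of each is almost surely optimal for one step. The other evaluations can be treated as optional ones, so Theorem 1 holds with $n$ counting plans. From now on the algorithm starts from $0$ and makes no evaluations other than those its rule prescribes.

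THEOREM 2. *Let the norm be the maximum norm. There is $c_0>0$ such that, for $0<h\le c_0$ and $1\le k\le c_0h^{-d}$, some prior on finitely many $\frac12$-Lipschitz functions has the following properties.*

*(i) Each of these functions satisfies $I(f,\varepsilon)\le(2h)^{-d}+C\log(1/\varepsilon)$ for $0<\varepsilon\le1/2$.*

*(ii) With look-ahead $k$, however ties are broken, $e=2h$ and $v\ge1/2$ throughout the first*

$$\frac{c\,h^{-2d}}{k+h^{1-d}} \tag{13}$$

*evaluations.*

*Proof.* The functions have many shallow pits at known places and one peak at an unknown place. The pits are arranged so that removing them in order of size creates very little boundary.

Put $\eta=1/(16d)$. Let $m$ be the largest integer such that

$$m^{-d}\ge A\,h^d(h+kh^d), \tag{14}$$

where $A$ is a large constant fixed below. For $c_0$ small enough in terms of $A$ and $d$, we have $m\ge1/h\ge16$ and $k\le\eta m^d/2$.

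Starting where the first coordinate equals $1/8$, stack slabs of thicknesses $1/i$ for $i=m,m+1,\dots,\lfloor(1+\eta)m\rfloor$. Their total thickness is at most $1/8$. Tile slab $i$ by $i^{d-1}$ cubes of side $1/i$. There are at least $\eta m^d$ cubes, with volumes between $b=(1+\eta)^{-d}m^{-d}$ and $m^{-d}$. Let $r_z$ be the half-side of the cube with centre $z$, and put

$$u(x)=\max_z\big(r_z-\tfrac12\|x-z\|\big)_+,\qquad f(x)=\big(2h-\tfrac12\|x-\xi\|\big)_+-u(x).$$

Here $\xi$ is uniform on a set of at least $ch^{-d}$ points, at mutual distances at least $8h$ and with first coordinates at least $3/4$. The two terms of $f$ have disjoint supports, so $f$ is $\frac12$-Lipschitz, $f(0)=0$ and $f^*=2h$. Statement (i) follows from $g(x)\ge\min\{2h,\frac12\|x-\xi\|\}$.

Distinct centres satisfy $\|z-z'\|\ge r_z+r_{z'}$. Hence at $x=z$ the maximum defining $u$ is attained only by $z$, and $f(z)=-r_z$. While $M=0$, an evaluation at $z$ removes exactly the open cube of $z$.

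Call a state *orderly* if only $0$ and centres have been evaluated, and fewer than $k$ centres remain unevaluated in the slabs before the last slab entered. The initial state is orderly. In an orderly state $M=0$, nothing is known about $\xi$, and $R$ contains the right half of $X$.

Suppose that the state is orderly and at least $k$ centres remain. We claim that every optimal plan evaluates the centres of $k$ largest remaining cubes. Let $G^*$ be the total volume of these cubes. Consider any plan, and let $y_1,\dots,y_k$ be the points it evaluates when all answers agree with $-u$. Let $G$ be the reduction in that case, and let $l$ be the number of the $y_i$ in the right half of $X$.

If $u(y_i)=0$, then $y_i$ removes nothing. Otherwise assign $y_i$ to a centre $z$ attaining the maximum in $u(y_i)$. It removes what remains of the cube of radius $r_z-\frac12\|y_i-z\|$ about $y_i$. Call $y_i$ *central* if $\|y_i-z\|\le2\eta r_z$. Three cases arise.

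(a) The point is not central. It removes at most $(1-\eta)^dm^{-d}<b$.

(b) It is central, and a central point assigned to $z$ has been evaluated before. The cubes about both points lie between the cubes of radii $(1-3\eta)r_z$ and $(1+\eta)r_z$ about $z$. So it removes at most $((1+\eta)^d-(1-3\eta)^d)m^{-d}<b$.

(c) It is the first central point assigned to $z$. It removes at most the volume of the cube of $z$, with equality only if $y_i=z$.

It follows that $G\le G^*-lb$, and that $G=G^*$ only for the plans named in the claim.

It remains to bound the benefit of finding the peak. The plan meets the peak with probability at most $Clh^d$. Whatever happens, $M\le2h$ and $f\ge-h$, so every removed point lies within $3h$ of an evaluated point.

The neighbourhoods of $0$ and of the $k$ new points have total volume at most $Ckh^d$. The neighbourhoods of the old centres lie in the slabs before the last one entered, together with two slabs of thickness at most $4h$. In the former, fewer than $k$ cubes remain, each of volume at most $h^d$. So the plan removes at most $C(h+kh^d)$, and its expected reduction is at most

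$$G^*-lb+C\,l\,h^d(h+kh^d).$$

This $C$ does not depend on $A$. By (14), for $A$ large the expression is less than $G^*$ whenever $l\ge1$. If $l=0$, the reduction is exactly $G$. This proves the claim.

Cube sizes decrease strictly from slab to slab, so any part of such a plan leaves the state orderly. The state therefore stays orderly for at least $\eta m^d-k\ge\eta m^d/2$ evaluations. By the choice of $m$, this is at least (13). □

For fixed $k$, the quantity (13) is of order $h^{-d-1}$. Thus, for the maximum norm, the worst mean error over all priors has exact order $n^{-1/(d+1)}$, against $O(n^{-1/d})$ for a passive strategy. Taking $h=N^{-1/d}$ shows that the term $N^{1+1/d}$ in (9) is needed throughout the range $C\log(1/\varepsilon)\le N\le\varepsilon^{-d}$.

The loss also affects Timonov's own objective. In the example, $O(h^{-d})$ passive evaluations reduce $v$ to at most $(8h)^d$, while the criterion leaves $v\ge1/2$ for order $h^{-d-1}$ evaluations. So the exponent in both parts of Corollary 2 is sharp for this norm when $\lambda\ge1/2$. Finally, (13) falls to the passive order $h^{-d}$ only when $k$ is itself of that order.

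The construction uses the fact that cubes tile space. For $d\ge2$, we do not know whether the exponent is attained for every norm, or whether the logarithmic term in (9) is needed.

## 5. Two Other Criteria

The most widely used one-step rule is *expected improvement* [10], which maximizes $\mathbb E_t(f(x)-M_t)_+$. It attaches no value to discovering that a part of $X$ is poor. As a result, it satisfies no bound like (9) with any polynomial in $N$ and $\log(1/\varepsilon)$.

THEOREM 3. *Let $X=[0,1]$ with the usual distance. For every small $\varepsilon$ there is a prior on $\frac12$-Lipschitz functions, all with $I(f,\varepsilon)\le C\log(1/\varepsilon)$, under which expected improvement still has error $2\varepsilon$ after $c\,\varepsilon^{-1/2}$ evaluations, with probability at least $1/2$.*

*Proof.* Divide $[0,\varepsilon]$ into $m=\lfloor1/(9\sqrt\varepsilon)\rfloor$ equal cells. Let $z$ be the midpoint of a uniformly chosen cell, and let $\xi$ be independent and uniform on $[1/2,1]$. Put $f=\max\{f_1,f_2\}$, where

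$$f_1(x)=\Big(\frac{\varepsilon}{4m}-\frac{|x-z|}2\Big)_+-\frac{(x-\varepsilon)_+}2,\qquad f_2(x)=2\varepsilon-\frac{|x-\xi|}2.$$

Then $f(0)=0$ and $f^*=2\varepsilon$. Also $g(x)\ge\frac12\min\{x,|x-\xi|\}$, which gives the bound on $I$.

Suppose that all evaluations so far lie in $[0,\varepsilon]$ and have returned $0$. They say nothing about $\xi$, so the expected improvement at any $x>\varepsilon$ is $\mathbb E(f_2(x))_+\le16\varepsilon^2$. At the midpoint of an untested cell it is at least $\varepsilon/(4m^2)>16\varepsilon^2$. The next evaluation is therefore again in $[0,\varepsilon]$. Each evaluation tests at most one cell, so the first $\lfloor m/2\rfloor$ all return $0$ with probability at least $1/2$. □

Under the same prior, Theorem 1 shows that Timonov's criterion needs only $O(\log^2(1/\varepsilon))$ evaluations at any fixed confidence.

Timonov's criterion has a weakness of its own: it gives no credit for lowering $F$ unless $F$ falls below $M$. In particular, Theorem 1 controls the true error, but not the certified error $H=\max F-M$. Consider instead, for $p>0$,

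$$\Phi=\int_R(F-M)^p\,dx.$$

Timonov's criterion corresponds to $p=0$. For $p=d=1$, $\Phi$ is the area between the saw-tooth graph of $F$ and the line of height $M$, above that line. Any positive $p$ removes the loss found in Section 4.

THEOREM 4. *Let $p>0$, and let each evaluation point maximize the expected reduction of $\Phi$ over the current region. Let $T$ be the first $t$ with $H_t\le\varepsilon$, where $0<\varepsilon\le1/2$. For every prior and every $N\ge1$,*

$$\mathbb E\,T\le C_p\,\varepsilon^{-d},\qquad \mathbb E\big[T\,\mathbf 1\{I(f,\varepsilon)\le N\}\big]\le C_p\,N\log(1/\varepsilon),$$

*where $C_p$ depends only on $p$, $d$ and the norm.*

*Proof.* Constants may now depend on $p$. Let $x$ maximize $F$. On $B(x,H/4)$ we have $F-M\ge3H/4$ before an evaluation at $x$, and $F-M\le H/4$ after it, whatever value is found. This evaluation reduces $\Phi$ by at least $cH^{d+p}$. In particular,

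$$cH^{d+p}\le\Phi\le H^p\le D^p. \tag{15}$$

The iterations with $h/2<H_t\le h$ reduce $\Phi$ by at most $h^p$ in total, and each has expected reduction at least $ch^{d+p}$. Their expected number is at most $Ch^{-d}$. Summing over the powers of two $h>\varepsilon$ proves the first bound.

Now let $I(f,\varepsilon)\le N$ and $H>\varepsilon$, and let $\mu$ have density $(F-M)^p/\Phi$ on $R$. Note that $H\ge e$. If $\mu\{g\ge2H\}\ge1/2$, Lemma 1 shows that a point drawn from $\mu$ reduces $\Phi$ by at least $c\Phi/N$ on average. Otherwise

$$\Phi\le2H^p\,|\{g<2H\}|\le2H^p(3H)^dN,$$

and the maximizer of $F$ reduces $\Phi$ by at least $c\Phi/N$.

Both choices can be made from the data alone, and the rule does at least as well in expectation as their average. Hence, for $t<T$,

$$\mathbb E_t[\Phi_t-\Phi_{t+1}]\ge\frac{c\,\Phi_t}N\,\mathbb P_t\big(I(f,\varepsilon)\le N\big).$$

The iterations $t<T$ with $\Phi_t$ in a given interval $(a/2,a]$ reduce $\Phi$ by at most $a$ in total. They therefore contribute at most $CN$ to $\mathbb E[T\,\mathbf 1\{I(f,\varepsilon)\le N\}]$. By (15), $C\log(1/\varepsilon)$ such intervals cover all values of $\Phi_t$ before time $T$. □
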